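\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\gl}{GL}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\qd}{q^{\downarrow}}
\newcommand{\qu}{q^{\uparrow}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}

\title{The Latency Cost of Linear Permutations in\\ Streamed Walsh-Hadamard Transform Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Walsh-Hadamard transform on $N$ points, streamed in natural order on $K\geq2$ ports during $T=N/K\geq 2$ cycles through a chain of butterfly arrays and permutation circuits. If the permutations are linear, as in the algorithms enumerated by Serre and P\"uschel, we prove that their minimal total latency is exactly $3T/2-1$, even when additional arrays are allowed. If they are arbitrary, we prove a lower bound of $T$, and we construct algorithms with $\log_2N$ arrays and latency $T+O(T^{3/4}\log^{5/4}T)$. As $T$ grows, the data memory thus drops from $3N/2-K$ to an asymptotically optimal $(1+o(1))N$ words, with no extra butterfly. A simpler construction beats every linear algorithm as soon as $T\geq4$.
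\end{abstract}

\section{Introduction}
The usual fast algorithms for the \emph{Walsh-Hadamard transform} (WHT) on $N=2^n$ points alternate $n$ arrays of butterflies with permutations. Serre and P\"uschel \cite{SP17} found all such algorithms whose permutations are \emph{linear}, and asked which one is best in hardware. They later searched this family, for small sizes, for the streamed circuits with the fewest RAM stages and switches \cite{SP19}. Two other basic costs of a streamed circuit are its latency and the number of words it stores. The classical delay-commutator pipeline \cite{Garrido22} on $K$ ports stores $3N/2-K$ words once its output is put back in natural order. The recent pipeline of \cite{CZZ} has the same delay storage before its final reordering. In contrast, the fact that every output depends on every input only forces $N-K$ words.

We show that linearity is responsible for this gap. No algorithm of \cite{SP17} improves on $3N/2-K$, whatever the order in which its butterflies are executed (Theorem~\ref{trm:linear}). Without linearity, $(1+o(1))N$ words are enough as $N/K$ grows, and $N$ are needed (Theorem~\ref{trm:general}). The first improvement occurs on $8$ points (Theorem~\ref{trm:small}).

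\subsection{Background and notation}
\mypar{Hadamard matrix} The naturally ordered WHT is the multiplication by
\[
H_n=\dft_2^{\otimes n}=\left((-1)^{i_b^Tj_b}\right)_{0\leq i,j<N},\quad\text{where }
\dft_2=\left(\begin{array}{rr}1&1\\1&-1\end{array}\right)
\]
is the \emph{butterfly}, and $i_b\in\Ft^n$ lists the bits of $i$, most significant first.

\mypar{Algorithms} We write $F=I_{N/2}\otimes\dft_2$, and identify a permutation $\sigma$ of $\{0,\dots,N-1\}$ with the matrix that moves entry $i$ to position $\sigma(i)$. An \emph{algorithm with $m$ stages} is a sequence of permutations $\Sigma=(\sigma_0,\dots,\sigma_m)$. It computes
\[
W(\Sigma)=\sigma_mF\sigma_{m-1}F\cdots\sigma_1F\sigma_0.
\]
Unlike \cite{SP17}, we number the factors in the order of execution. In the dataflow graph, $\sigma_j$ consists of $N$ wires from stage $j$ to stage $j+1$, which we call the wires of \emph{level} $j$. The inputs count as stage $0$ and the outputs as stage $m+1$. A \emph{rescheduling} of $\Sigma$ keeps this graph, but renumbers the butterflies within each of the stages $1,\dots,m$ in an arbitrary way.

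\mypar{Linear algorithms} For $P\in\gl_n(\Ft)$, the \emph{linear permutation} $\pi(P)$ acts on indices by $i_b\mapsto Pi_b$. An algorithm is \emph{linear} if $\sigma_j=\pi(P_j)$ for all $j$. Let $C_n$ be the rotation $(x_1,\dots,x_n)\mapsto(x_2,\dots,x_n,x_1)$. By \cite[Corollary~1]{SP17}, a linear algorithm with $n$ stages computes $H_n$ exactly when
\begin{equation}\label{equ:SP}
P_0=\tilde Q_1^{-1}C_nB^T,\qquad P_j=\tilde Q_{j+1}^{-1}C_n\tilde Q_j\quad(0<j<n),\qquad P_n=B\tilde Q_n,
\end{equation}
for some $B\in\gl_n(\Ft)$ and some $\tilde Q_j=\left(\begin{smallmatrix}Q_j&\\&1\end{smallmatrix}\right)$ with $Q_j\in\gl_{n-1}(\Ft)$.

\mypar{Streaming} Throughout, $n=t+k$ with $t,k\geq1$, and $T=2^t$, $K=2^k$. A vector is streamed on $K$ \emph{ports} during $T$ \emph{cycles}, entry $i$ being sent in cycle $c(i)=\lfloor i/K\rfloor$. Vectors follow each other without pause. The upper $t$ bits of an index are its \emph{time bits} and the others its \emph{port bits}. Each factor $F$ is implemented with $K/2$ butterflies that are active in every cycle, and each permutation has its own circuit, as in \cite{PMH09,SHP16}.

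\mypar{Latency and memory} A word cannot leave a circuit before it has entered. The output stream of a permutation $\sigma$ therefore lags behind its input stream by at least
\[
\delta(\sigma)=\max_i\big(c(i)-c(\sigma(i))\big)
\]
cycles. With this lag, the circuit holds $K\delta(\sigma)$ words in steady state. That many registers are enough, as the arriving words can replace the leaving ones; see \cite{Parhi92,KA16,GGG19} for such circuits. The \emph{latency} of an algorithm is
\[
\Lambda(\Sigma)=\delta(\sigma_0)+\dots+\delta(\sigma_m),
\]
and its \emph{memory} is $K\Lambda(\Sigma)$. Control logic, multiplexers and pipeline registers in the butterflies are not counted.

The differences $c(i)-c(\sigma(i))$ sum to zero. Hence $\delta(\sigma)\geq0$, with equality only if $\sigma$ keeps every entry in its cycle. Moreover, the two positions of a butterfly belong to the same cycle. If a path of the dataflow graph starts in cycle $c$, uses the levels $j,\dots,j'$ and ends in cycle $c'$, we thus have
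\begin{equation}\label{equ:path}
\delta(\sigma_j)+\dots+\delta(\sigma_{j'})\geq c-c'.
\end{equation}

\mypar{Building algorithms} To \emph{transform a bit} is to apply a butterfly, in place, to the pairs of entries whose indices differ only in this bit. Transforming each bit once, in any order, computes $H_n$. An in-place computation in which every stage pairs up all entries becomes an algorithm once the pairs of each stage are numbered: pair number $p$ takes the positions $2p$ and $2p+1$, smaller index first. We will use three rules that follow directly from the definition of $\delta$.
\begin{itemize}
\item[(R1)] Transforming a port bit takes one stage and has latency $0$.
\item[(R2)] When algorithms are concatenated, the latency is at most the sum of their latencies, because $\delta(\sigma\sigma')\leq\delta(\sigma)+\delta(\sigma')$.
\item[(R3)] An algorithm with $t'$ time bits and $k'\leq k$ port bits can act on the $k'$ lowest port bits and on the time bits of weights $2^d,\dots,2^{d+t'-1}$ in $c(i)$, leaving the other bits untouched. This multiplies its latency by $2^d$.
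\end{itemize}

\subsection{Problem statement}
We look for the smallest latency, or equivalently the smallest memory, of an algorithm that computes $H_n$. The cost of a single given permutation is well understood \cite{Parhi92,KA16,GGG19}. Here the permutations are not given: the minimum is taken over all dataflow graphs and all schedules, first with the linearity constraint and then without it.

\subsection{Latency of linear algorithms}
Our first result settles the linear case for all sizes and widths. It is proved in Section~\ref{sec:linear}.

\begin{theor}\label{trm:linear}
We have $\Lambda(\Sigma)\geq 3T/2-1$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Sigma$ is linear, has any number of stages, and computes a non-zero multiple of $H_n$.
\item[(b)] $\Sigma$ is a rescheduling of a linear algorithm with $n$ stages that computes $H_n$.
\end{itemize}
The bound is attained by a linear algorithm with $n$ stages that computes $H_n$.
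\end{theor}

The algorithm attaining the bound is the classical pipeline; our contribution is the lower bound. By (b), a better algorithm with $n$ stages must have a dataflow graph that does not occur in \cite{SP17}.

\subsection{Latency of arbitrary algorithms}
The next theorem, proved in Section~\ref{sec:general}, is our main result.

\begin{theor}\label{trm:general}
Every algorithm that computes a non-zero multiple of $H_n$, with any number of stages, has latency at least $T$. Conversely, let $n\geq8$, $t\geq2$ and $\nu=\min(n,4t)$. There is an algorithm $\Sigma$ with $n$ stages that computes $H_n$ and satisfies
\begin{equation}\label{equ:main}
\Lambda(\Sigma)\leq T+(\nu+1)\left(1+4(2\nu+4)^{1/4}\,2^{-\nu/4}\,T\right).
\end{equation}
\end{theor}

As $t<\nu\leq4t$, the right-hand side is $T+O(t^{5/4}T^{3/4})$ for every width. For wide streams, with $k\geq3t$, it is $T+O(t^{5/4})$. Together with Theorem~\ref{trm:linear}, this determines how much can be gained by leaving the family of \cite{SP17}.

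\begin{cor}
Among the algorithms with $n$ stages that compute $H_n$, the minimal memory is $3N/2-K$ with linear permutations. With arbitrary permutations it is $(1+o(1))N$ as $T\to\infty$, uniformly in $K\geq2$. The ratio of the two minima tends to $3/2$.
\end{cor}

\mypar{Small sizes} The bound \eqref{equ:main} is of asymptotic interest. For $n\leq40$, the following one, proved in Section~\ref{sec:small}, is better.

\begin{theor}\label{trm:small}
For all $t,k\geq1$, there is an algorithm with $n$ stages that computes $H_n$ with latency at most $(4T-4)/3$ if $t$ is even, and at most $(4T-2)/3$ if $t$ is odd. This is less than $3T/2-1$ for all $t\geq2$, and it is optimal for $t\leq2$.
\end{theor}

Table~\ref{tab:values} compares the first values of these bounds.

\begin{table}[ht]\centering
\begin{tabular}{@{}lrrrrrrrr@{}}
\toprule
$t$&1&2&3&4&5&6&7&8\\
\midrule
Linear algorithms, exact minimum (Theorem~\ref{trm:linear})&2&5&11&23&47&95&191&383\\
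Arbitrary algorithms, upper bound (Theorem~\ref{trm:small})&2&4&10&20&42&84&170&340\\
Arbitrary algorithms, lower bound (Theorem~\ref{trm:general})&2&4&8&16&32&64&128&256\\
\bottomrule
\end{tabular}
\caption{Latency of a WHT streamed during $2^t$ cycles on any number $K=2^k\geq2$ of ports.}\label{tab:values}
\end{table}

\subsection{Other transforms and other architectures}
\mypar{Kronecker powers} Our constructions only choose the order in which bits are transformed. All our upper bounds therefore hold for $A^{\otimes n}$, where any $2\times2$ matrix $A$ replaces the butterfly. The lower bounds are proved for the naturally ordered WHT only.

\mypar{Delay feedback} Delay-feedback circuits \cite{Garrido22} share one memory between the input and the output of a butterfly, and are outside our model. They store $N-K$ words, but use $K$ butterflies for each time bit, and these are idle half of the time. Theorem~\ref{trm:general} reaches asymptotically the same memory with $K/2$ butterflies for each bit.

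\section{Proof of Theorem~\ref{trm:linear}}\label{sec:linear}
We split the latency into one contribution for each number $s\leq t$ of leading time bits. Lemma~\ref{lem:one} bounds the latency of a linear permutation from below by a weighted sum of ranks. Lemma~\ref{lem:ranks} shows that, for each $s$, these ranks add up to at least $s+1$ along the algorithm. Lemma~\ref{lem:resched} finds the same number $s+1$ in the dataflow graph, and covers reschedulings.

\mypar{Weights} We set $\omega_s=2^{t-s-1}$ for $1\leq s<t$, and $\omega_t=1$. Since $\omega_v+\dots+\omega_t=2^{t-v}$, any numbers $a_1,\dots,a_t$ satisfy
\begin{equation}\label{equ:abel}
\sum_{v=1}^t2^{t-v}a_v=\sum_{s=1}^t\omega_s(a_1+\dots+a_s).
\end{equation}
Choosing $a_1=2$ and $a_2=\dots=a_t=1$ gives
\begin{equation}\label{equ:total}
\sum_{s=1}^t\omega_s(s+1)=3T/2-1.
\end{equation}

\mypar{Ranks} Let $e_1,\dots,e_n$ be the canonical basis of $\Ft^n$, and $E_s=\langle e_1,\dots,e_s\rangle$. For $P\in\gl_n(\Ft)$, we define
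\[
\rho_s(P)=\dim(E_s+P^TE_s)-s.
\]
This is the rank of the upper right $s\times(n-s)$ block of $P$. Ranks of blocks of $P$ also govern the number of switches in \cite{PMH09,SHP16}.

\subsection{Latency of one linear permutation}
\begin{lem}\label{lem:one}
For every $P\in\gl_n(\Ft)$, we have $\delta(\pi(P))\geq\sum_{s=1}^t\omega_s\rho_s(P)$.
\end{lem}
\begin{proof}
In the list $e_1,P^Te_1,e_2,P^Te_2,\dots,e_t,P^Te_t$, call an entry \emph{redundant} if it lies in the span of the previous ones. Let $\kappa_v\in\{0,1,2\}$ be the number of redundant entries in the $v$-th pair. The first $2s$ entries span a space of dimension $s+\rho_s(P)$, so $\sum_{v\leq s}(1-\kappa_v)=\rho_s(P)$.

The non-redundant entries are independent. There is thus an index $i$ such that $x=i_b$ has $x_v=1$ whenever $e_v$ is not redundant, and $(Px)_v=0$ whenever $P^Te_v$ is not redundant. Viewing bits as integers, we get $x_v-(Px)_v\geq1-\kappa_v$ for all $v\leq t$. By \eqref{equ:abel},
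\[
\delta(\pi(P))\geq\sum_{v=1}^t2^{t-v}\big(x_v-(Px)_v\big)\geq\sum_{v=1}^t2^{t-v}(1-\kappa_v)=\sum_{s=1}^t\omega_s\rho_s(P).\qedhere
\]
\end{proof}

\subsection{Sum of the ranks along an algorithm}
We follow signed translations through the algorithm. This technique is the stabilizer formalism of quantum computing \cite{Gottesman98}.

\begin{lem}\label{lem:ranks}
If $\Sigma=(\pi(P_0),\dots,\pi(P_m))$ computes a non-zero multiple of $H_n$, then $\sum_{j=0}^m\rho_s(P_j)\geq s+1$ for $1\leq s\leq t$.
\end{lem}
\begin{proof}
For a \emph{label} $(a,b)\in\Ft^n\times\Ft^n$, let $\Gamma(a,b)$ be the $N\times N$ matrix that maps the basis vector indexed by $x\in\Ft^n$ to $(-1)^{b^Tx}$ times the one indexed by $x+a$. Up to sign, multiplying such matrices adds their labels. Moreover, $\Gamma(a,b)$ and $\Gamma(a',b')$ commute if and only if $a^Tb'=b^Ta'$.

For each of the following matrices $G$, we have $G^{-1}\Gamma(a,b)G=\pm\Gamma(G^*(a,b))$, where $G^*$ is a linear bijection on labels:
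\begin{itemize}
\item $\pi(P)^*(a,b)=(P^{-1}a,P^Tb)$.
\item $F^*$ exchanges the last coordinate of $a$ with the last coordinate of $b$.
\item $H_n^*(a,b)=(b,a)$, and the same holds for non-zero multiples of $H_n$.
\end{itemize}
The first formula is immediate. The other two hold because conjugation by $\dft_2$ exchanges $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. For products, we have $(G'G)^*=G^*\circ G'^*$.

Let $G_0=I_N$, $G_{j+1}=F\pi(P_j)G_j$ for $j<m$, and $G_{m+1}=\pi(P_m)G_m=W(\Sigma)$. The spaces $Y_j=G_j^*(\{0\}\times E_s)$ have dimension $s$, and
\[
Y_0=\{0\}\times E_s,\qquad Y_{m+1}=E_s\times\{0\}.
\]
As $s<n$, the map $F^*$ fixes $\{0\}\times E_s$. Hence, for $0\leq j\leq m$,
\begin{equation}\label{equ:step}
Y_j+Y_{j+1}=G_j^*\big(\{0\}\times(E_s+P_j^TE_s)\big).
\end{equation}
This space has dimension $s+\rho_s(P_j)$. Therefore $Y=Y_0+\dots+Y_{m+1}$ has dimension at most $s+\sum_j\rho_s(P_j)$.

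Suppose that $\sum_j\rho_s(P_j)\leq s$. Since $Y$ contains $E_s\times E_s$, it is then equal to it. Let $j$ be the first index with $Y_{j+1}\neq Y_0$. The space $Y_{j+1}$ contains a label $(a,b)$ with $0\neq a\in E_s$, and $Y_j=Y_0$ contains a label $(0,b')$ with $a^Tb'=1$. The two corresponding matrices do not commute. However, by \eqref{equ:step}, both have the form $G_j^{-1}DG_j$ with $D$ diagonal, a contradiction.
\end{proof}

\subsection{Rescheduled algorithms}
\begin{lem}\label{lem:resched}
Every rescheduling of an algorithm of the form \eqref{equ:SP} has latency at least $3T/2-1$.
\end{lem}
\begin{proof}
The matrices $\tilde Q_j$ only renumber butterflies, so the graph is that of $\pi(B)(F\pi(C_n))^n\pi(B^T)$. For an input index $x\in\Ft^n$ and an output index $y\in\Ft^n$, put $x'=B^Tx$ and $y'=B^{-1}y$. Then $x^Ty=x'^Ty'$, and stage $j$ transforms the $j$-th bit in the primed coordinates. A butterfly of stage $j$ is thus reached from all inputs with prescribed $x'_{j+1},\dots,x'_n$, and it reaches all outputs with prescribed $y'_1,\dots,y'_{j-1}$. These two sets are cosets of $V_j$ and of $V_{j-1}^\perp$, where
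\[
V_j=\{x\mid x'_{j+1}=\dots=x'_n=0\}.
\]

For a subspace $V$, let $d_s(V)$ be the dimension of its projection on the first $s$ coordinates, and let $h(V)=\sum_{s=1}^t\omega_sd_s(V)$. The coordinates $v\leq t$ with $d_v(V)>d_{v-1}(V)$ can be prescribed freely in any coset of $V$. By \eqref{equ:abel}, their weights $2^{t-v}$ add up to $h(V)$. Setting them all to $1$, or all to $0$, shows that each coset contains an index of cycle at least $h(V)$, and one of cycle at most $T-1-h(V)$.

Whatever the schedule, stage $j$ has a butterfly in cycle $0$ and a butterfly in cycle $T-1$. We apply \eqref{equ:path} to a path from an input to the former, and to a path from the latter to an output. These paths use disjoint sets of levels, so
\[
\Lambda(\Sigma)\geq h(V_j)+h(V_{j-1}^\perp).
\]

Now let $j$ be the first index such that $V_j$ contains a vector with $x_1=1$. For all $s\geq1$, we then have $d_s(V_j)\geq d_s(V_{j-1})+1$. In addition,
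\[
d_s(V_{j-1}^\perp)=s-\dim(V_{j-1}\cap E_s)\geq s-d_s(V_{j-1}).
\]
Hence $d_s(V_j)+d_s(V_{j-1}^\perp)\geq s+1$, and \eqref{equ:total} gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{trm:linear}}
Case (a) follows from Lemma~\ref{lem:one}, Lemma~\ref{lem:ranks} and \eqref{equ:total}. Case (b) is Lemma~\ref{lem:resched}.

To attain the bound, we first transform the port bits, using (R1). For $d=t-1,\dots,0$, we then exchange the lowest port bit with the time bit of weight $2^d$, and apply $F$. Such an exchange has latency $2^d$, for a total of $T-1$. If the time bits and the lowest port bit were initially $(z_1,\dots,z_t\mid p)$, they are now arranged as $(p,z_1,\dots,z_{t-1}\mid z_t)$. The permutation that restores the initial arrangement increases the weight of each $z_v$ in the cycle number, and lowers that of $p$ by $T/2$. Its latency is therefore $T/2$.\qed

\section{Proof of Theorem~\ref{trm:general}}\label{sec:general}
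The lower bound is Lemma~\ref{lem:lower}. For the upper bound, Lemma~\ref{lem:timing} allows us to run the butterflies at an irregular pace, and to pay only for the peak number of words waiting at each level. Exactly $N$ words are waiting after the last input and before the first output. We therefore want all levels to peak at this moment. With the usual bit orders, only one level fails to do so (Lemma~\ref{lem:class}). We let many subtransforms run with shifted bit orders, so that the extra words of each one fit in the space that the others leave free (Lemma~\ref{lem:peak}).

\subsection{Lower bound}
\begin{lem}\label{lem:lower}
If $W(\Sigma)=\lambda H_n$ with $\lambda\neq0$, then $\Lambda(\Sigma)\geq T$.
\end{lem}
\begin{proof}
The matrix $F$ and the permutations of latency $0$ are block diagonal with $K\times K$ blocks, while $H_n$ is not. There is thus a first $j$ with $\delta(\sigma_j)\geq1$. We write $\lambda H_n=R\sigma_jG$, where $G$ and $R$ collect the factors executed before and after $\sigma_j$.

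As $G$ is block diagonal, each column of $G^{-1}$ consists of one non-zero block $x\in\mathbb R^K$, and zeros elsewhere. The image of this column by $H_n=H_t\otimes H_k$ starts with the block $H_kx\neq0$. Hence every column of $R=\lambda H_nG^{-1}\sigma_j^{-1}$ has a non-zero entry in its first $K$ rows. For the last column, this gives a path from cycle $T-1$ to cycle $0$ that uses only levels greater than $j$. By \eqref{equ:path}, these levels contribute at least $T-1$ to the latency, and level $j$ contributes at least $1$.
\end{proof}

\subsection{From timings to algorithms}
A \emph{timing} of a dataflow graph assigns an integer time to each input, butterfly and output. We require that the time does not decrease along any wire, and that the times of the inputs, as well as those of the outputs, are non-decreasing in their index. Times are an auxiliary notion, distinct from cycles. A wire from time $\theta$ to time $\theta'$ is \emph{waiting at} the integer $z$ if $\theta<z\leq\theta'$. We write $L_j(z)$ for the number of wires of level $j$ waiting at $z$.

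\begin{lem}\label{lem:timing}
Consider a timing of a graph with $n$ stages such that, in each level, at most $S$ wires start at the same time. Numbering the butterflies of each stage by non-decreasing time gives an algorithm with
\[
\Lambda(\Sigma)\leq\frac1K\sum_{j=0}^n\max_zL_j(z)+(n+1)\left(1+\frac SK\right).
\]
\end{lem}
\begin{proof}
Take a wire of level $j$ from position $p$ to position $p'$, and let $z$ be the time at which it ends. In this level, the wires leaving the positions $0,\dots,p$ start no later than $z$. The wires that end before $z$ arrive at positions smaller than $p'$, so there are at most $p'$ of them. Hence at least $p+1-p'$ wires start no later than $z$ and end no earlier than $z$. Each of these is waiting at $z$ or starts at $z$, which gives $p-p'<L_j(z)+S$. As $c(p)-c(p')<(p-p')/K+1$, we get $\delta(\sigma_j)\leq(\max_zL_j(z)+S)/K+1$.
\end{proof}

\subsection{The dataflow graph}\label{sec:graph}
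Let $n\geq8$, and let $u\geq1$ be the largest integer with $2^{n-4u}\geq8u+4$. We set $U=2^u$ and $\ell=n-4u\geq4$. By maximality, $2^{n-4u-4}<8u+12\leq2n+4$, so that
\begin{equation}\label{equ:U}
1/U<2(2n+4)^{1/4}\,2^{-n/4}.
\end{equation}

\mypar{Classes} We cut an index into three parts, regardless of $K$. Its $u$ upper bits are the \emph{block bits}, and form its \emph{block number} $w\in\{0,\dots,U-1\}$. The next $3u$ bits are the \emph{filler bits}. The $\ell$ lowest bits determine its \emph{class}. A class has $\mu=2^{3u}$ entries in each block.

The first $\ell$ stages transform the $\ell$ lowest bits. What remains is an independent transform $H_{4u}$ on each class. The last $4u$ stages compute these transforms, each class using one of the following bit orders, for some \emph{offset} $0\leq r\leq3u$:
\begin{itemize}
\item A \emph{descending} class transforms $r$ filler bits, then the block bits from the most to the least significant, then the other filler bits.
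\item An \emph{ascending} class does the same, but takes the block bits from the least to the most significant.
\end{itemize}
Any such choice gives a graph with $n$ stages that computes $H_n$.

\mypar{Distribution of the offsets} Let $q=\lfloor2^{\ell-1}/(2u+1)\rfloor$, which is at least $2$. We choose integers $\qd(r)$ with sum $2^{\ell-1}$ such that
\begin{equation}\label{equ:offsets}
\qd(r)=q\ \text{ for }u\leq r\leq2u,\qquad q\leq\qd(r)\leq2q\ \text{ for }2u<r\leq3u,
\end{equation}
and $\qd(r)=0$ for all other integers $r$. This is possible because $2^{\ell-1}-(2u+1)q\leq2u\leq uq$. For each $r$, we use $\qd(r)$ descending classes and $\qu(r)=\qd(3u-r)$ ascending classes with offset $r$. This accounts for all $2^\ell$ classes.

\mypar{Timing} The inputs in block $w$ have time $w$, and the outputs in block $w$ have time $U+w$. A butterfly that acts inside block $w$ has time $w$ if it comes before the block bits are transformed, and time $U+w$ if it comes after.

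Consider now a descending class, and the block bit of weight $2^b$ in the block number, where $0\leq b<u$. For each $w$ in which this bit is set, the butterflies that combine the blocks $w-2^b$ and $w$ have time
\[
\tau_b+w,\quad\text{where }\tau_b=U-2^{b+1}.
\]
An entry of any block $w$ thus passes this stage at time $\tau_b+w$ or $\tau_b+2^b+w$. Since $\tau_{u-1}=0$, $\tau_{b-1}=\tau_b+2^b$ and $\tau_0+1<U$, time does not decrease along the wires.

An ascending class with offset $r$ is timed as the \emph{mirror image} of a descending class with offset $3u-r$. This means that we reverse the order of the $4u$ stages, replace each block number $w$ by $U-1-w$, and replace each time $\theta$ by $2U-1-\theta$. This agrees with the times $w$ and $U+w$ assigned above. A wire is waiting at $z$ if and only if its mirror image is waiting at $2U-z$.

At any given time, a stage handles at most two blocks of each class. Lemma~\ref{lem:timing} therefore applies with $S=2N/U$.

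\subsection{Waiting wires in one class}
In a class with offset $r$, wires can wait only at the levels $\ell+r+i$ with $0\leq i\leq u$. We denote the number of wires of the class waiting there at $z$ by $\mu D_i(z)$ if it is descending, and by $\mu A_i(z)$ if it is ascending. These numbers do not depend on $r$, they vanish unless $0\leq z\leq2U$, and
\begin{equation}\label{equ:mirror}
A_i(z)=D_{u-i}(2U-z).
\end{equation}

\begin{lem}\label{lem:class}
For $0\leq z\leq2U$, the following holds:
\begin{itemize}
\item[(i)] $D_0(z)+\dots+D_u(z)=U-|U-z|$.
\item[(ii)] $D_0(z)=\min(z,U-z)$ if $z\leq U$, and $D_0(z)=0$ if $z\geq U$.
\item[(iii)] $D_i(z)\leq D_i(U)$ for $1\leq i\leq u$.
\end{itemize}
\end{lem}
\begin{proof}
Before time $z$, $\min(z,U)$ blocks have entered and $\max(z-U,0)$ have left. This gives (i).

The number of blocks that pass the stage of the bit of weight $2^b$ before time $z$ is $\psi_b(z-\tau_b)$, where $\psi_b(y)$ is twice the number of block numbers $w<y$ in which this bit is set. Let $\|y\|_b$ be the distance from $y$ to the nearest multiple of $2^{b+1}$. We have $\psi_b(y)=0$ for $y\leq2^b$, $\psi_b(y)=U$ for $y\geq U$, and
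\[
\psi_b(y)=y-\|y\|_b\quad\text{for }0\leq y\leq U.
\]
Thus $D_0(z)=\min(z,U)-\psi_{u-1}(z)$, which gives (ii).

Let $1\leq i<u$, $b=u-i$ and $y=z-\tau_b$. Then $D_i(z)=\psi_b(y)-\psi_{b-1}(y-2^b)$. This is zero for $y\leq2^b$, and non-increasing for $y\geq U$. For $2^b\leq y\leq U$, it equals
\[
2^b-\|y\|_b+\|y\|_{b-1}\leq2^b.
\]
Equality holds for $y=2^{b+1}$, that is, for $z=U$.

Finally, let $y=z-\tau_0=z-U+2$. Then $D_u(z)=\psi_0(y)-\max(y-2,0)$. This is at most $2$, as $\psi_0(y)\leq\max(y,0)$, and it equals $2$ for $z=U$.
\end{proof}

\subsection{A common peak for all levels}
\begin{lem}\label{lem:peak}
The timing of Section~\ref{sec:graph} satisfies $L_j(z)\leq L_j(U)$ for every level $j$ and every integer $z$.
\end{lem}
\begin{proof}
No wire waits at a level smaller than $\ell$, so we consider a level $\ell+j$ with $0\leq j\leq4u$. From \eqref{equ:mirror} and $\qu(r)=\qd(3u-r)$, we get $L_{\ell+j}(z)=L_{\ell+4u-j}(2U-z)$. It is therefore enough to treat $0\leq z\leq U$. We set
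\[
\alpha=U-z,\qquad \varepsilon=D_0(z),\qquad f_i=A_i(U)-A_i(z),\qquad g_i=D_i(U)-D_i(z).
\]
Here $\varepsilon$ is the excess of a descending class, and the $f_i$ and $g_i$ measure free space. By Lemma~\ref{lem:class}(ii), we have $0\leq\varepsilon\leq\alpha$, $D_0(U)=0$ and $f_u=0$. By (iii) and \eqref{equ:mirror}, the numbers $g_1,\dots,g_u$ and $f_0,\dots,f_{u-1}$ are non-negative. By (i),
\begin{equation}\label{equ:free}
\sum_{i=0}^uf_i=\alpha\geq\varepsilon,\qquad\sum_{i=1}^ug_i=\alpha+\varepsilon\geq2\varepsilon.
\end{equation}
Adding the contributions of all classes gives
\[
\frac{L_{\ell+j}(U)-L_{\ell+j}(z)}{\mu}=\sum_{i=0}^u\qu(j-i)f_i+\sum_{i=1}^u\qd(j-i)g_i-\qd(j)\,\varepsilon.
\]
Both sums are non-negative. We check, using \eqref{equ:offsets} and \eqref{equ:free}, that they compensate for the last term:
\begin{itemize}
\item If $j<u$ or $j>3u$, then $\qd(j)=0$.
\item If $u\leq j\leq2u$, then $0\leq j-i\leq2u$, so $\qu(j-i)\geq q$ for all $i$. The first sum is at least $q\varepsilon=\qd(j)\varepsilon$.
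\item If $2u<j\leq3u$, then $u<j-i\leq3u$, so $\qd(j-i)\geq q$ for all $i$. The second sum is at least $2q\varepsilon\geq\qd(j)\varepsilon$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{trm:general}}
By Lemma~\ref{lem:class}(i) and \eqref{equ:mirror}, we have $\sum_jL_j(U)=2^\ell\mu U=N$. Lemmas~\ref{lem:timing} and~\ref{lem:peak}, with \eqref{equ:U}, then give an algorithm with $n$ stages that computes $H_n$ and satisfies
\[
\Lambda(\Sigma)\leq T+(n+1)\left(1+\frac{2T}{U}\right)\leq T+(n+1)\left(1+4(2n+4)^{1/4}\,2^{-n/4}\,T\right).
\]
If $n\leq4t$, this is \eqref{equ:main}. Otherwise, we use this construction for $H_{4t}$, with $t$ time bits and $3t$ port bits, which is possible as $4t\geq8$. We apply it with (R3) for $d=0$, and transform the remaining port bits with (R1) and (R2). The lower bound is Lemma~\ref{lem:lower}.\qed

\section{Proof of Theorem~\ref{trm:small}}\label{sec:small}
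Table~\ref{tab:gadget} describes an in-place computation on $8$ points, with two stages, streamed on two ports. The entries of even index transform the lower time bit first, and those of odd index transform the upper time bit first. The result is $H_2\otimes I_2$. From one row to the next, an index moves to the left by at most $1$, $2$ and $1$ columns, respectively. The latency is thus $4$.

\begin{table}[ht]\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Cycle&0&1&2&3\\
\midrule
Input&$(0,1)$&$(2,3)$&$(4,5)$&$(6,7)$\\
First stage&$(0,2)$&$(1,5)$&$(4,6)$&$(3,7)$\\
Second stage&$(0,4)$&$(1,3)$&$(2,6)$&$(5,7)$\\
Output&$(0,1)$&$(2,3)$&$(4,5)$&$(6,7)$\\
\bottomrule
\end{tabular}
\caption{An algorithm of latency $4$ for $H_2\otimes I_2$. Each cell gives the in-place indices of the two entries on the ports.}\label{tab:gadget}
\end{table}

By (R3), this algorithm transforms the time bits of weights $2^d$ and $2^{d+1}$ with two stages and latency $4\cdot2^d$. If $t$ is even, we use it for $d=0,2,\dots,t-2$, and these latencies add up to $(4T-4)/3$. If $t$ is odd, we use it for $d=1,3,\dots,t-2$, for a total of $(4T-8)/3$. We then exchange the lowest time bit with the lowest port bit, apply $F$, and exchange them back, which adds one stage and a latency of $2$. In both cases, (R1) and (R2) complete the algorithm with $k$ more stages at no cost.

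Finally, $(4T-2)/3<3T/2-1$ whenever $T>2$. For $t\leq2$, the latency obtained is $T$, which is optimal by Lemma~\ref{lem:lower}.\qed

\section{Conclusion}
For a naturally ordered WHT streamed through butterfly arrays and permutation circuits, the classical pipeline has the least latency and memory among all linear algorithms. Arbitrary permutations improve on it by a factor that tends to $3/2$ as $T$ grows, and no larger factor is possible. We did not determine the exact minimum for $t\geq3$: its excess over $T$ lies between $0$ and $O(t^{5/4}T^{3/4})$. We also did not bound the switches and the control logic that our permutations require, and the trade-off between these costs and the memory remains open.

\end{document}
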